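# Reweighting MCR² to Remove Spurious Local Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal Coding Rate Reduction (MCR²) is designed to place $K$ classes in orthogonal, multidimensional subspaces of $\mathbb R^d$. It has suboptimal local maxima, and how to reach a global optimum reliably was recently posed as an open problem. Treating the features as free variables and assuming $K\le d$, we address this problem by reweighting. We weight each class in proportion to a target rank and multiply the compression term by a constant $\gamma$ below an explicit threshold.

Under class-wise normalisation, every second-order critical point of the reweighted objective is a global maximum, and perturbed gradient ascent approximates one in polynomial time from any start. With unit-norm features, every local maximum is global, provided at most one class has exactly two samples and target rank one. If the classes are large enough, unit-norm gradient flow converges to a global maximum from almost every start.

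Suitable target ranks give the best class-orthogonal representation for the original objective, and hence a global optimum of MCR² whenever one is class-orthogonal. For equal classes of at least $d/K$ samples, with $K\mid d$ and precision $\epsilon^2\le1/2$, only $\gamma$ changes, and the global maximisers are exactly those of MCR². If also $d\ge2K$ and each class has at least $d$ samples, the threshold is sharp within a factor of two, and asymptotically exact as $K\to\infty$ with $d/K$ fixed.

## 1 Introduction

MCR² learns representations by expanding the coding rate of all features and compressing that of each class (Yu et al., 2020). The intended outcome is discriminative, because classes are orthogonal, and diverse, because each class fills a subspace. Networks such as ReduNet are built by unrolling gradient ascent on this objective (Chan et al., 2022), so it matters where local optimisation ends.

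Existing landscape results stop short of global optimality. For a Frobenius-regularised variant, Wang et al. (2024) show that every critical point is a local maximum or a strict saddle, and Wang et al. (2026) prove local linear convergence. The local maxima of that variant have many different class ranks and are not all global. Cross-entropy models do have landscapes without spurious optima, but their optima collapse each class to a point (Zhu et al., 2021; Yaras et al., 2022).

The closest work is Anonymous (2027), which studies MCR² with unit-norm features. It proves that local maxima are class-orthogonal when their ranks sum to at most $d$, and that for $K>d$ there are no spurious maxima if all classes are restricted to rank one. It also exhibits an orthogonal but suboptimal local maximum, and leaves open how a global optimum can be reached reliably.

The obstacle is the allocation of dimensions among classes. A class with too few dimensions must enter a new direction, and the compression cost of doing so initially exceeds the expansion gain. This suggests weakening compression, in the spirit of graduated non-convexity (Blake & Zisserman, 1987). Yu et al. (2020) already rescale the expansion term heuristically in some experiments. Two things are not evident, however: whether weak compression still separates the classes exactly, and whether it creates new traps with overlapping classes. We prove the following.

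- **A landscape without spurious optima.** With rank-proportional class weights and compression weight $0<\gamma<\gamma_*$, every second-order critical point under class-wise normalisation consists of orthogonal tight frames of the target ranks. No rank constraint is imposed. The same holds for unit-norm local maxima, with a necessary exception involving two-sample classes.
- **Global convergence.** Perturbed gradient ascent under class-wise normalisation needs polynomially many steps from any start. Unit-norm gradient flow succeeds from almost every start when the classes are large. With suitable ranks, both solve the original problem whenever it has a class-orthogonal optimum.
- **A sharp threshold.** For large equal classes, with $d/K\ge2$ an integer and $\epsilon^2\le1/2$, spurious maxima exist for all $2\gamma_*\le\gamma\le1$. The factor two tends to one as $K$ grows with $d/K$ fixed.

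## 2 Landscape with weak compression

### 2.1 Preliminaries

There are $K\ge2$ classes of sizes $m_k$, with $m=\sum_km_k$ and $p_k=m_k/m$. For $Z=[Z_1,\dots,Z_K]\in\mathbb R^{d\times m}$ and $\alpha=d/(m\epsilon^2)$, the MCR² objective is

$$F(Z)=\frac12\log\det(I+\alpha ZZ^\top)-\sum_k\frac{p_k}2\log\det\Big(I+\frac{\alpha}{p_k}Z_kZ_k^\top\Big).\tag{1}$$

Yu et al. (2020) propose two feasible sets:

$$\mathcal C=\{Z:\|Z_k\|_F^2=m_k\ \forall k\},\qquad \mathcal U=\{Z:\|z_i\|_2=1\ \forall i\}\subseteq\mathcal C.$$

Any point of $\mathcal C$ can be moved into $\mathcal U$ without changing any $Z_kZ_k^\top$. Rotate a column that is too long against one of the same class that is too short until it has unit norm, and repeat (Bendel & Mickey, 1978). We call this *equalisation*. In particular, $F$ has the same maximum $F^*$ on both sets.

**The reweighted objective.** Fix integers $1\le r_k\le m_k$ with $\sum_kr_k=d$, and put

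$$\nu=\epsilon^2,\qquad \pi_k=\frac{r_k}d,\qquad V_k=\sqrt{\frac{r_k}{m_k}}\,Z_k,\qquad X_k=V_kV_k^\top,\qquad S=\sum_kX_k.$$

Thus $\operatorname{tr}X_k=r_k$ and $\operatorname{tr}S=d$. Define

$$F_\gamma(Z)=\frac12\log\det\Big(I+\frac S\nu\Big)-\gamma\sum_k\frac{\pi_k}2\log\det\Big(I+\frac{X_k}{\nu\pi_k}\Big).\tag{2}$$

This is (1) with class proportions $\pi_k$ and compression weight $\gamma$. If $r_k=dp_k$ for all $k$, then $F_1=F$.

Let $\mathcal Z(r)$ be the set of $Z$ for which the $X_k$ are mutually orthogonal projectors, necessarily of ranks $r_k$. It meets $\mathcal U$ by equalisation. Our threshold is

$$\gamma_*=\frac{\nu}{1+\nu}\cdot\frac{1+\nu(\bar r-1)/d}{\bar r+\nu(\bar r-1)},\qquad \bar r=\max\{2,r_1,\dots,r_K\},\tag{3}$$

and we write $q=\gamma/\gamma_*$. For equal ranks and fixed precision, $\gamma_*$ is of order $K/d$.

### 2.2 Second-order critical points are global

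Call a point *$\eta$-critical* if its Riemannian gradient has norm at most $\eta$ and its Riemannian Hessian is at most $\eta I$, in the Frobenius metric on the variables $V_k$. A *second-order critical point* is a $0$-critical point. Every local maximiser is one.

**Theorem 1 (Class-wise normalisation).** *Let $0<\gamma<\gamma_*$. On $\mathcal C$, the second-order critical points of $F_\gamma$ are exactly its global maximisers, and they form the set $\mathcal Z(r)$.*

*Moreover, there is an absolute constant $c$ with the following property. At every $\eta$-critical point with $\eta\le1$, there are mutually orthogonal projectors $P_k$ of ranks $r_k$ such that*

$$\max_k\|X_k-P_k\|_F\le\Big(d+\nu+\frac1\nu+\frac1\gamma+\frac1{1-q}\Big)^c\eta^{1/36}.\tag{4}$$

Any positive compression weight below the threshold therefore gives exact orthogonality. The bound (4) does not depend on the number of samples.

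**Proof roadmap.** We first perturb one class and cancel its effect on $S$ by moving the others. This shows that each class shares at most one eigendirection with other classes, and that this direction lies at the bottom of the spectrum of $S$. Next, suppose $S$ has an eigenvalue above one. The class that carries the top eigenvalue then has fewer than $r_k$ private directions, and $\gamma<\gamma_*$ makes it profitable to move energy out of them. Hence $S=I$. Finally, each $X_k$ has integer trace and at most one eigenvalue outside $\{0,1\}$, so it is a projector. Appendices A and B give the argument with error bounds.

### 2.3 Unit-norm features

Sample-wise constraints can block the perturbation above when a class splits into mutually orthogonal groups of samples. They therefore need a separate argument.

**Theorem 2 (Unit-norm local maxima are global).** *Let $0<\gamma<\gamma_*$, and suppose at most one class has $(r_k,m_k)=(1,2)$. Then every local maximiser of $F_\gamma$ on $\mathcal U$ is global, and these maximisers form the set $\mathcal Z(r)\cap\mathcal U$.*

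The hypothesis cannot be dropped (Appendix C). Theorem 2 covers the three-sample trap of Anonymous (2027), where $d=3$, the class sizes are $(2,1)$ and $\alpha=2$. Taking $r=(2,1)$ leaves the class weights unchanged. For $0<\gamma<7/45$, the only local maxima are the orthonormal triples, which are globally optimal for MCR².

**Theorem 3 (Gradient flow).** *Let $0<\gamma<\gamma_*$ and $m_k\ge2d\bar r/(1-q)$ for every $k$. From almost every point of $\mathcal U$, the Riemannian gradient flow of $F_\gamma$ converges to a point of $\mathcal Z(r)$.*

## 3 Reaching the optimum of MCR²

We now choose the ranks. Assume $K\le d$, and let $F_\perp$ be the maximum of $F$ over class-orthogonal configurations. Following Anonymous (2027), set

$$\phi_k(s)=\tfrac12\big[\log(1+\alpha s)-p_k\log(1+\alpha s/p_k)\big],\qquad G_k(r)=r\,\phi_k(m_k/r).$$

**Proposition 1 (The orthogonal optimum).**

*(a) $F_\perp=\max\sum_kG_k(r_k)$ over integers $1\le r_k\le m_k$ with $\sum_kr_k\le d$.*

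*(b) $F_\perp\ge(1-K/d)F^*-K/2$.*

*(c) Suppose the classes have equal size, $d=Kr$ with $r\le m_k$ an integer, and $\epsilon^2\le1/2$. Then the global maximisers of $F$ are exactly the feasible points of $\mathcal Z(r,\dots,r)$.*

Equality $F_\perp=F^*$ also holds for arbitrary class sizes when the individually preferred ranks fit in $\mathbb R^d$, in particular when $d\ge m$ (Anonymous, 2027, Section 2.3).

Dynamic programming solves (a) in $O(Kd^2)$ operations. If the optimal ranks sum to $d'<d$, we use (2) in dimension $d'$ and pad the features with zeros. Every point of the resulting set $\mathcal Z(r)$ has $F=F_\perp$.

**Corollary 1 (Polynomial time from any start).** *Let $K\le d$. Use the ranks from Proposition 1(a) and $\gamma=\gamma_*/2$, and let $\delta,\beta\in(0,1)$. From any starting point, perturbed Riemannian gradient ascent on $F_\gamma$ under class-wise normalisation finds $Z$ with*

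$$F(Z)\ge F_\perp-\delta$$

*with probability at least $1-\beta$. The number of gradient evaluations is polynomial in $d,\epsilon,1/\epsilon,1/\delta$ and $\log(m/\beta)$. Equalisation gives unit-norm features with the same value.*

## 4 Where the traps return

**Theorem 4 (Sharpness).** *Let the classes have equal size at least $d$, let $r_k=r\ge2$ and $d=Kr$, and let $\epsilon^2\le1/2$. In each of the following cases, $F_\gamma$ has a nonglobal local maximiser on both $\mathcal C$ and $\mathcal U$.*

*(a) $2\gamma_*\le\gamma\le1$, for any $K\ge2$.*

*(b) $\gamma_\infty<\gamma\le1$ and $K$ is sufficiently large in terms of $r,\epsilon,\gamma$, where*

$$\gamma_\infty=\lim_{K\to\infty}\gamma_*=\frac{\nu}{(1+\nu)(r+\nu(r-1))}.$$

In this setting the global maximisers are the same for all $0<\gamma\le1$. Lowering $\gamma$ below $\gamma_*$ therefore removes all other local maxima without moving the optimum. For ten classes, $d=120$ and $\epsilon^2=1/2$, the threshold is about $0.02$.

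## 5 Conclusion

A rate reduction objective can favour diverse, orthogonal classes and still have no spurious optima. For $K\le d$, this gives a first-order route to the best class-orthogonal MCR² representation, and to a global optimum whenever one is class-orthogonal. Otherwise we obtain only the bound in Proposition 1(b). Our results concern free features, the polynomial bound uses class-wise normalisation during optimisation, and its exponents are not optimised.

## A Preparatory results

For positive semidefinite matrices $A_l$, we use

$$\log\det\Big(I+\sum_lA_l\Big)\le\sum_l\log\det(I+A_l),\tag{5}$$

with equality exactly when their ranges are mutually orthogonal (Anonymous, 2027, Lemma 3).

### A.1 Block problems and their Hessian

We will sometimes divide classes into smaller blocks. A *block problem* has variables $V_1,\dots,V_L$, each with $d$ rows and any number of columns. The constraints are $\|V_l\|_F^2=t_l>0$, where $\sum_lt_l=d$. The objective is (2), summed over blocks, with given weights $\pi_l\in[1/d,1]$. Maximising $F_\gamma$ on $\mathcal C$ is the case $L=K$, $t_k=r_k$.

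In Appendices A and B, $O(\cdot)$ hides factors bounded by a fixed polynomial in $d,L,\nu^{\pm1},\gamma^{\pm1}$ and $1/\min_lt_l$. When $q<1$ is assumed, the polynomial may also involve $1/(1-q)$. Put

$$a(s)=\frac1{\nu+s},\qquad b_l(x)=\frac{\gamma\pi_l}{\nu\pi_l+x},\qquad h_l=a-b_l,$$

$$M_l=a(S)-b_l(X_l),\qquad \mu_l=\operatorname{tr}(M_lX_l)/t_l,\qquad N_l=M_l-\mu_lI.$$

The Riemannian gradient has blocks $N_lV_l$. For a tangent vector $W$, write $D_l=W_lV_l^\top+V_lW_l^\top$ and $D=\sum_lD_l$. With $R_l=(\nu\pi_lI+X_l)^{-1}$, the Hessian form is

$$Q(W)=-\tfrac12\operatorname{tr}\big(a(S)Da(S)D\big)+\sum_lQ_l,\qquad Q_l=\langle W_l,N_lW_l\rangle+\tfrac{\gamma\pi_l}2\operatorname{tr}(R_lD_lR_lD_l).\tag{6}$$

**Lemma 1.** *If $W_l=BV_l$ and $T_l=X_lR_l$, then*

$$Q_l=\langle[a(S),B]V_l,BV_l\rangle+\langle BN_lV_l,BV_l\rangle+\tfrac{\gamma\pi_l}2\big\|T_l^{1/2}(B+B^\top)T_l^{1/2}\big\|_F^2.$$

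*Proof.* Drop the index. Substituting $NB=[a(S),B]+BN-\gamma\pi[R,B]$ gives the first two terms, together with

$$\gamma\pi\big[\operatorname{tr}(B^\top BT)-\operatorname{tr}(B^\top RBX)\big].$$

The second summand of $Q_l$ equals

$$\gamma\pi\big[\operatorname{tr}(BTBT)+\operatorname{tr}(B^\top RB\,XRX)\big].$$

Since $XRX=X-\nu\pi T$ and $I-\nu\pi R=T$, these add to $\gamma\pi[\operatorname{tr}(BTBT)+\operatorname{tr}(B^\top TBT)]$. This is the stated square. □

### A.2 Approximate common eigenvectors

We use the classical device of cutting spectra at gaps (cf. Pearcy & Shields, 1979).

**Lemma 2.** *Let $A_1,\dots,A_n$ be symmetric $d\times d$ matrices with $\|[A_i,A_j]\|_F\le\omega$, where $\omega>0$. There is an orthonormal basis whose vectors satisfy*

$$\|A_ju-(u^\top A_ju)u\|\le(d+1)\sqrt{8n\omega}\quad\text{for all }j.$$

*Proof.* Put $\sigma=\sqrt{8n\omega}$. At step $j$, cut the spectrum of the current $j$th matrix at all gaps larger than $\sigma$. Delete from every matrix its off-diagonal blocks with respect to the resulting spectral projectors.

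While all commutators have norm at most $2\omega$, each deleted part $E_i$ has norm at most $2\omega/\sigma$. The new commutator of matrices $i,l$ is the block-diagonal part of the old commutator minus that of $[E_i,E_l]$. Its norm grows by at most $8\omega^2/\sigma^2=\omega/n$. The bound $2\omega$ therefore persists, and each matrix changes by at most $\sigma/4$ in total.

The projectors from all steps commute, because the current matrices commute with all earlier projectors. Take a common eigenbasis of the projectors. Each spectral cluster has width at most $d\sigma$, which proves the bound. □

### A.3 The role of the threshold

**Lemma 3.** *Let $\lambda\ge1$. For every class $k$:*

*(i) $b_k(x)-b_k(\lambda)\le q\,(a(x)-a(\lambda))$ for $0\le x\le\lambda$.*

*(ii) $\min\{1,(r_k-1)(\lambda-1)\}\,(b_k(0)-b_k(\lambda))\le q\,(a(1)-a(\lambda))$.*

*(iii) $b_k(w)-b_k(\lambda)\le q\,(a(1)-a(\lambda))$ for $w\ge\max\{0,r_k-(r_k-1)\lambda\}$.*

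*Proof.* By continuity assume $\lambda>1$, and drop the index $k$. Let $\Gamma(t)$ be (3) with $t$ in place of $\bar r$. This function decreases for $t\ge1$.

For (i), the ratio of the two differences is

$$\gamma\,\frac{\pi(\nu+x)}{\nu\pi+x}\,\frac{\nu+\lambda}{\nu\pi+\lambda}\le\gamma\,\frac{1+\nu}{1+\nu/d}\le\frac\gamma{\Gamma(2)}\le q.$$

If $r=1$, then (ii) is trivial and (iii) follows from (i) with $x=1$. Let $r\ge2$ and $\lambda_0=r/(r-1)$. The function

$$\psi(\lambda)=\frac{b(0)-b(\lambda)}{a(1)-a(\lambda)}=\frac{\gamma(1+\nu)}{\nu}\,\frac{\lambda}{\lambda-1}\,\frac{\nu+\lambda}{\nu\pi+\lambda}\tag{7}$$

decreases, whereas $(\lambda-1)\psi(\lambda)$ increases. Also $\psi(\lambda_0)=\gamma/\Gamma(r)\le q$. This proves (ii), and (iii) for $\lambda\ge\lambda_0$.

For $\lambda<\lambda_0$, it suffices to take $w=r-(r-1)\lambda$. The ratio in (iii) is then

$$\frac{\gamma\pi r(1+\nu)(\nu+\lambda)}{(\nu\pi+w)(\nu\pi+\lambda)}.$$

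The denominator has derivative $(\nu\pi+w)-(r-1)(\nu\pi+\lambda)\le0$. Thus the ratio increases with $\lambda$ and is at most $\psi(\lambda_0)$. □

## B Proof of Theorem 1

### B.1 Step 1: exchanging energy between blocks

**Lemma 4.** *Let $\gamma>0$ be arbitrary, and let $V$ be a $\theta^{36}$-critical point of a block problem, with $0\le\theta\le1$. For each block $k$ there is an orthonormal basis of $\mathbb R^d$, consisting of empty vectors, private vectors and at most one shared vector, with the following properties. Write $x_u=u^\top X_ku$ and $s_u=u^\top Su$.*

1. *Every basis vector satisfies $X_ku=x_uu+O(\theta^4)$ and $Su=s_uu+O(\theta^4)$.*
2. *An empty vector has $x_u=O(\theta)$. A private vector has $s_u-x_u=O(\theta)$. The shared vector has $s_u\le\min_vs_v+O(\theta)$.*
3. *Every nonempty vector has $x_u>0$ and $\mu_k=a(s_u)-b_k(x_u)+O(\theta)$.*

*Proof.* The case $\theta=0$ follows by letting $\theta\downarrow0$ along a convergent sequence of bases and relabelling vectors with $x_u=0$ as empty. So let $\delta=\theta^4>0$. The point is $\delta^9$-critical.

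**The basis.** The gradient bound gives $N_lX_l=O(\delta^9)$. Hence $[a(S),X_l]=[N_l,X_l]=O(\delta^9)$, and so $[S,X_l]=O(\delta^9)$.

Join distinct blocks $l,j\ne k$ by an edge when $\operatorname{tr}(X_lX_j)\ge\delta^4$. For each connected component $J$, let $Y_J=\sum_{l\in J}X_l$. Distinct components satisfy

$$\|Y_JY_{J'}\|_F\le d\sqrt{\operatorname{tr}(Y_JY_{J'})}=O(\delta^2).$$

Lemma 2 gives a basis of approximate eigenvectors, with error $O(\delta)$, for $S$ and all $Y_J$. It serves also for $X_k=S-\sum_JY_J$ and for the resolvents $a(S)$ and $R_k$. This proves property 1. Applying $N_kX_k$ to a basis vector gives

$$x_u\big(a(s_u)-b_k(x_u)-\mu_k\big)=O(\delta).\tag{8}$$

**The test direction.** Take distinct basis vectors $u,v$ with $s_v\le s_u$. Put $x=x_u$, $y=s_u-x_u\ge0$ and $E=vu^\top$. We use $W_l=B_lV_l$, where

$$B_l=\xi_lE+A_l,\qquad A_l=\sum_jc_{lj}X_j-\beta_lI,\qquad \xi_k=y,\quad \xi_l=-x\ \ (l\ne k).$$

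Here $c_{lj}=-c_{jl}$ is supported on the edges. Tangency requires

$$\xi_l\,u^\top X_lv+\sum_jc_{lj}\operatorname{tr}(X_lX_j)=\beta_lt_l.\tag{9}$$

On a component $J$, the first terms sum to $-x\,u^\top Y_Jv=O(\delta)$. Choose a rooted spanning tree of $J$, and determine the $c_{lj}$ from the leaves inward so that the left side of (9) vanishes away from the root. Then $c_{lj}=O(\delta^{-4})$, and the left side at the root is $O(\delta)$. It is also $O(\delta)$ for $l=k$. Thus (9) holds with all $\beta_l=O(\delta)$.

**Its curvature.** The terms containing $c_{lj}$ cancel in $D$ by antisymmetry. Since $u^\top\big(yX_k-x(S-X_k)\big)=O(\delta)$, we obtain $D=O(\delta)$.

Next, $B_l=O(\delta^{-4})$ and $[a(S),A_l]=O(\delta^5)$. Therefore $\langle B_lN_lV_l,B_lV_l\rangle$ and $\langle[a(S),A_l]V_l,B_lV_l\rangle$ are $O(\delta)$. The mixed term is

$$\langle[a(S),E]V_l,A_lV_l\rangle=\operatorname{tr}\big(E[X_lA_l,a(S)]\big)=O(\delta^5).$$

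Finally, $[a(S),E]=(a(s_v)-a(s_u))E+O(\delta)$. Lemma 1 now gives

$$Q_l=\xi_l^2\big(a(s_v)-a(s_u)\big)u^\top X_lu+\tfrac{\gamma\pi_l}2\big\|T_l^{1/2}(B_l+B_l^\top)T_l^{1/2}\big\|_F^2+O(\delta).$$

Both main terms are nonnegative. Keep only those of block $k$, for which $B_k=yE+O(\delta)$. Then

$$Q(W)\ge xy^2\Big[a(s_v)-a(s_u)+\frac{\gamma\pi_kx_v}{(\nu+d)^2}\Big]-O(\delta).$$

Criticality gives $Q(W)\le\delta^9\|W\|^2=O(\delta)$. Hence, for some $C\ge1$ with $C=O(1)$,

$$x_u(s_u-x_u)^2(s_u-s_v+x_v)\le C^4\theta^4.\tag{10}$$

**Classification.** Call $u$ empty if $x_u\le C\theta$, shared if both $x_u$ and $s_u-x_u$ exceed $C\theta$, and private otherwise. By (10), there is at most one shared vector, and it satisfies property 2. Equation (8) gives property 3. □

### B.2 Step 2: the top eigenvalue

Put $\lambda=\lambda_{\max}(S)$. Since $\operatorname{tr}S=d$, we have $\lambda\ge1\ge\min_vs_v$.

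**Lemma 5.** *In Lemma 4, assume $q<1$. Suppose block $k$ is a whole class and has a nonempty basis vector with $s_u=\lambda-O(\theta)$. Then $\lambda=1+O(\theta)$.*

*Proof.* Since $x_u\le\lambda$ and $b_k$ decreases,

$$\mu_k\le h_k(\lambda)+O(\theta).\tag{11}$$

A private vector $v$ has $h_k(x_v)=\mu_k+O(\theta)$. Lemma 3(i) gives

$$h_k(x_v)-h_k(\lambda)\ge(1-q)\big(a(x_v)-a(\lambda)\big),$$

so $x_v=\lambda-O(\theta)$. Let $n$ be the number of private vectors. Let $w$ be the value of $x$ at the shared vector, with $w=0$ if there is none. Taking the trace,

$$r_k=n\lambda+w+O(\theta).$$

If $n\ge r_k$, we are done. Otherwise $w\ge r_k-(r_k-1)\lambda-O(\theta)$. We claim that either the conclusion holds or

$$a(1)-b_k(w)\le\mu_k+O(\theta).\tag{12}$$

If there is a shared vector, (12) follows from properties 2 and 3. Suppose there is none, and choose $v$ with $s_v\le1$. If $v$ is private, then $\lambda\le1+O(\theta)$.

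If $v$ is empty, we use a perturbation of the type in Benedetto & Fickus (2003). As $n<m_k$, there is a unit vector $c\in\mathbb R^{m_k}$ orthogonal to $V_k^\top u$ for all private $u$. Then $\|V_kc\|^2=O(\theta)$. Project $W_k=vc^\top$ onto the tangent space and leave the other blocks fixed. The projection subtracts $O(\sqrt\theta)V_k$, and $D=D_k=O(\sqrt\theta)$. Thus (6) gives $v^\top N_kv\le O(\theta)$, which implies (12).

Combining (11), (12) and Lemma 3(iii),

$$a(1)-a(\lambda)\le b_k(w)-b_k(\lambda)+O(\theta)\le q\,(a(1)-a(\lambda))+O(\theta).$$

Since $q<1$, the conclusion follows. □

### B.3 Step 3: rounding to projectors

*Proof of Theorem 1.* Put $\theta=\eta^{1/36}$. We may assume that $\theta$ is below any fixed inverse polynomial in the parameters, since (4) is otherwise trivial.

Let $f$ be a unit top eigenvector of $S$. Some class has $f^\top X_kf\ge1/K$. By property 1, one of its basis vectors has $x_u\langle f,u\rangle^2\ge1/(2Kd)$. This vector is nonempty, and $(\lambda-s_u)\langle f,u\rangle=O(\theta^4)$. Lemma 5 gives $\lambda=1+O(\theta)$, so $S=I+O(\theta)$.

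In each class, the empty and private vectors now have $x_u$ within $O(\theta)$ of $0$ or $1$. So does the shared vector, because $\sum_ux_u=r_k$ is an integer. Hence $X_k=U_kU_k^\top+O(\theta)$, where $U_k$ has $r_k$ orthonormal columns.

The square matrix $U=[U_1,\dots,U_K]$ satisfies $UU^\top=I+O(\theta)$. Replacing it by its orthogonal polar factor proves (4).

For $\eta=0$, this places every second-order critical point in $\mathcal Z(r)$. Global maximisers exist and are second-order critical, and $F_\gamma$ is constant on $\mathcal Z(r)$. The three sets therefore coincide. □

## C Proof of Theorem 2

Join two columns when they are not orthogonal. The *components* of a set of columns are the connected components of this graph. The regularity of connected frames used below goes back to Dykema & Strawn (2003). For their density among tight frames, see Cahill et al. (2013).

**Lemma 6 (Splitting).** *Let $Z$ be second-order critical for $F_\gamma$ on $\mathcal U$. Make each component of each class a block, with its present squared norm as $t_l$ and the weight $\pi_k$ of its class. Then $V$ is second-order critical for this block problem.*

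*Proof.* Let $\Phi$ be the block objective. By (5), $\Phi\le F_\gamma$, with equality at $V$. Hence $V$ is second-order critical for $\Phi$ on the sample spheres.

Rotating columns $i,j$ changes the vector of squared column norms at rate $\pm2\langle v_i,v_j\rangle(e_i-e_j)$. For a connected block, these rates span all vectors of sum zero. By the implicit function theorem, every nearby block of the same Frobenius norm can be restored to the original column norms by a smoothly chosen orthogonal right factor.

This gives a local smooth map from the block spheres to the sample spheres that fixes $V$ and preserves $\Phi$. Second-order criticality pulls back along it. □

*Proof of Theorem 2.* Let $Z$ be a local maximiser.

**Connecting the classes.** Call a class *flat* if its columns are pairwise orthogonal. Suppose a class is neither flat nor connected. Choose a column with a neighbour and a column in another component. They are orthogonal and have equal norms, so rotating them against each other preserves their norms and $X_k$. A small nonzero rotation keeps all old edges and merges the two components. It also preserves local maximality. We may therefore assume that every class is connected or flat.

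**Isotropy.** Apply Lemmas 6 and 4 with $\theta=0$. Suppose $\lambda>1$. Some block has a nonempty vector with $s_u=\lambda$. That vector is not shared, so $x_u=\lambda>1$. A single column has squared norm $r_k/m_k\le1$, so the block is a whole class. This contradicts Lemma 5. Hence $S=I$.

As in Step 3, $X_k$ is a projector for every connected class. The same holds for flat classes with $m_k=r_k$. Since $S=I$, each such class is orthogonal to all other classes.

**The remaining flat classes.** Suppose some classes remain. They are flat with $m_k>r_k$, and their matrices sum to the identity on a subspace, within which we now work. There are at least two of them, since their nonzero eigenvalues are below one. By hypothesis one of them, say $k$, has $m_k\ge3$.

Pool the columns of the other remaining classes, and let $\Pi_J$ project onto the spans of the components of this pooled set. These projectors sum to $I$, because $I-X_k$ is invertible. They commute with $I-X_k$, so at most $m_k$ of them are nonzero on $\operatorname{range}X_k$.

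Consider symmetric matrices $H$ supported on $\operatorname{range}X_k$ such that

$$v_i^\top Hv_i=0\quad(i\text{ in class }k),\qquad \operatorname{tr}(H\Pi_J)=0\quad\text{for all }J.$$

Each family implies $\operatorname{tr}H=0$, so there are at most $2m_k-1$ independent conditions. As $2m_k-1<m_k(m_k+1)/2$, there is a solution $H\ne0$.

The direction $W_k=(m_k/2r_k)HV_k$ is tangent to the sample spheres and has $D_k=H$. Tangent motions of the pooled columns produce a linear space of changes in $S$. Its orthogonal complement consists of the symmetric matrices having every pooled column as an eigenvector, which is $\operatorname{span}\{\Pi_J\}$. These motions can therefore produce $-H$, giving $D=0$.

All $N_lV_l$ vanish, so the Hessian on $\mathcal U$ is the restriction of (6). Each moved class has independent columns, so $W_l=B_lV_l$ for some $B_l$. Since $S=I$, Lemma 1 expresses $Q(W)$ as a sum of squares, and the term for class $k$ is positive. This contradicts local maximality.

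Thus $Z\in\mathcal Z(r)$, and Theorem 1 completes the proof. □

**The excluded case.** Take $d=2$ and two classes with $(r_k,m_k)=(1,2)$. Let them be orthonormal bases at an angle of $45^\circ$. At a nearby point, let $c_k$ be the inner product of the two samples of class $k$. Then $X_k$ has eigenvalues $(1\pm c_k)/2$, and the traceless parts of $X_1,X_2$ have nearly orthogonal directions. The change in $F_\gamma$ is

$$\frac{2\gamma-1+o(1)}{8(1+\nu)^2}\,(c_1^2+c_2^2).$$

Here $\gamma_*<1/2$, so this is a nonglobal local maximum for every $0<\gamma<\gamma_*$.

## D Proof of Theorem 3

An analytic gradient flow on a compact analytic manifold converges to a critical point (Łojasiewicz, 1984). For a local diffeomorphism, the points converging to fixed points whose differential has an eigenvalue of modulus above one form a null set (Lee et al., 2019). Apply this to the time-one map. For almost every start, the limit is second-order critical, and any $d$ initial columns of a class are linearly independent. Fix such a start.

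**Each class has a large component.** The flow in class $k$ is $\dot z_i=(r_k/m_k)(I-z_iz_i^\top)M_kz_i$. Thus $z_i(t)$ is the normalisation of $g(t)z_i(0)$, where $\dot g=(r_k/m_k)M_kg$ and $g(0)=I$. Let $g_\infty\ne0$ be a subsequential limit of $g(t)/\|g(t)\|$. Then $g_\infty z_i(0)$ is a multiple of $z_i(\infty)$.

Suppose the limiting columns split into two mutually orthogonal sets, and let $P$ project onto the span of the first. The matrix $Pg_\infty$ annihilates the initial columns of the second set, and $(I-P)g_\infty$ annihilates those of the first. One of these matrices is nonzero, so one set has at most $d-1$ columns.

If every component had fewer than $d$ columns, some union of components would have between $d$ and $2d-2$ columns. This is impossible, because $m_k\ge4d$. Hence one *main* component contains all but at most $d-1$ columns. In the variables $V$, the other, *stray*, components have total squared norm

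$$\zeta\le(d-1)r_k/m_k<(1-q)/2.$$

**Comparing multipliers.** Apply Lemmas 6 and 4 at the limit. The columns of a component are eigenvectors of the full class matrix $M_k$ with a common eigenvalue, namely the multiplier of that block. The Hessian on $\mathcal U$ is (6), with each column using the multiplier of its component.

Let $\mu$ be the multiplier of the main component. This component has more than $d$ columns, so it has a unit right null vector $c$. In the block problem, test $vc^\top$ with $v$ a bottom eigenvector of $S$. This gives

$$a(1)-b_k(0)\le\mu.\tag{13}$$

Let $u$ be a nonempty basis vector of a stray component, with eigenvalue $x\le\zeta$ and multiplier $\mu'$. We claim that

$$\mu'=\mu\quad\text{whenever the main component has an eigenvalue }x'>x.\tag{14}$$

On $\mathcal U$, the direction $uc^\top$ on the main component has $D_k=0$ and curvature $\mu'-\mu$. Thus $\mu'\le\mu$.

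For the reverse inequality, let $u'$ be a unit eigenvector for $x'$. Take $w_i=(u^\top v_i/x)u'$ on the stray component and $w_i=-(u'^\top v_i/x')u$ on the main one. This direction is tangent, has $D_k=0$, and has curvature $(\mu-\mu')(1/x-1/x')$. This proves (14).

**Isotropy.** Suppose $\lambda>1$. As in Appendix C, some block has a private vector with eigenvalue $\lambda$. It must be the main component of a class $k$, and $\mu=h_k(\lambda)$. By Lemma 5, this class has a stray component. By (14), $\mu'=\mu$.

Lemma 3(i) gives $h_k(s)>h_k(\lambda)$ for $s<\lambda$. Hence the stray vector $u$ is shared, and all $n\ge1$ private vectors of the main component have eigenvalue $\lambda$. If the main component has a shared vector, it lies at the same eigenvalue of $S$ as $u$, so its eigenvalue is $x$ by property 3. Therefore

$$r_k-2\zeta\le n\lambda\le r_k.$$

It follows that $n\le r_k-1$ and $(r_k-1)(\lambda-1)\ge1-2\zeta>q$. Lemma 3(ii) now gives $b_k(0)-b_k(\lambda)<a(1)-a(\lambda)$, contradicting (13). Thus $S=I$.

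**No stray components remain.** A main component has trace above $1/2$, at most one shared vector, and private eigenvalues equal to one. So it has an eigenvalue $x'>1/2$. A stray component would have $x<1/2$ and

$$\mu'=a(1)-b_k(x)<a(1)-b_k(x')=\mu,$$

contradicting (14). Every class is therefore connected. Lemma 6 and Theorem 1 place the limit in $\mathcal Z(r)$. □

## E Proofs for the original objective

*Proof of Proposition 1.* Write $C_k=Z_kZ_k^\top$ and $C=\sum_kC_k$.

(a) For orthogonal classes, $F=\sum_k\operatorname{tr}\phi_k(C_k)$. A positive vector that maximises $\sum_j\phi_k(s_j)$ at fixed length and sum has equal entries (Anonymous, 2027, Appendix B). By equalisation, all spectra of a given feasible rank and trace $m_k$ are attainable. This proves (a).

For (b) and (c), note that $\phi_k$ is increasing, vanishes at zero and grows sublinearly. It is strictly convex for $\alpha s<\sqrt{p_k}$ and strictly concave beyond. Let $s_k^*$ maximise $\phi_k(s)/s$. The concave envelope $\hat\phi_k$ is linear on $[0,s_k^*]$ and equals $\phi_k$ afterwards.

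(b) The case $K=d$ is trivial because $G_k\ge0$. Otherwise, work on the range of $C$ and let $H_k=C^{-1/2}C_kC^{-1/2}$. For $t>0$ and $0\preceq H\preceq I$,

$$\log\det(I+tC^{1/2}HC^{1/2})\ge\operatorname{tr}\big(H\log(I+tC)\big).$$

Indeed, the difference is concave in $H$, so it suffices to check projectors $H=UU^\top$. For these, apply Jensen's inequality in an eigenbasis of $U^\top CU$.

Put $d_k=\operatorname{tr}H_k$, so that $0<d_k\le m_k$ and $\sum_kd_k\le d$. Since $\sum_kH_k=I$ and $\operatorname{tr}(H_kC)=m_k$,

$$F(Z)\le\sum_k\operatorname{tr}\big(H_k\phi_k(C)\big)\le\sum_kd_k\hat\phi_k(m_k/d_k).$$

Let $y_k=\min\{(1-K/d)d_k,\,m_k/s_k^*\}$. As $\hat\phi_k$ increases, $G_k(y_k)\ge(1-K/d)\,d_k\hat\phi_k(m_k/d_k)$. The ranks $r_k=\lceil y_k\rceil$ are feasible in (a). Finally, $G_k'(y)=\phi_k(s)-s\phi_k'(s)\ge-1/2$ at $s=m_k/y$, so rounding loses at most $K/2$.

(c) All $\phi_k$ equal one function $\phi$. By (5),

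$$F\le\operatorname{tr}\phi(C)\le d\,\hat\phi(m/d).$$

The first inequality is an equality exactly for orthogonal classes. If $m/d>s^*$, the second is an equality exactly when $C=(m/d)I$. Together these conditions describe $\mathcal Z(r,\dots,r)$.

Put $\chi(x)=\log(1+x)-x/(1+x)$ and $\rho=\epsilon^{-2}\ge2$. The condition $m/d>s^*$ is equivalent to $\chi(\rho)>\chi(K\rho)/K$. The function $2\chi(\rho)-\chi(2\rho)$ increases on $[2,\infty)$ from $\log(9/5)-8/15>0$. Also, $\chi-x\chi'$ increases on $[4,\infty)$ from $\log5-36/25>0$, so $\chi(x)/x$ decreases there. Thus $\chi(K\rho)/K\le\chi(2\rho)/2<\chi(\rho)$. □

*Proof of Corollary 1.* We use the following consequence of Criscitiello & Boumal (2019, Theorem 3.4). Let $f$ be a function on an $n$-dimensional manifold with a second-order retraction. Suppose its pullbacks have $\ell$-Lipschitz gradients and Hessians on all unit tangent balls, and $\sup f-\inf f\le\Delta$, where $\ell,\Delta\ge1$. For $0<\xi\le1$ and any start, perturbed Riemannian gradient ascent visits a point with

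$$\|\operatorname{grad}f\|\le\xi,\qquad \operatorname{Hess}f\preceq\sqrt{\ell\xi}\,I$$

with probability at least $1-\beta$. It uses $\ell\Delta\xi^{-2}$ gradient evaluations, up to factors polylogarithmic in $n,\ell,\Delta,1/\xi,1/\beta$.

Blockwise normalisation is a second-order retraction. The blocks $V_k$ have norms between $1$ and $\sqrt d$, so $\ell$ and $\Delta$ are polynomial in $d$ and $1/\nu$, independently of $m$. The original objective $F$ is Lipschitz in the $X_k$ with a constant of the same kind, because $\alpha m=d/\nu$.

By (3) and (4), an inverse-polynomial $\xi$ therefore ensures $F\ge F_\perp-\delta$ at the visited point. Return the iterate with the largest value of $F$. □

## F Proof of Theorem 4

Here $F_\gamma=(1-\gamma)F_0+\gamma F$, and $F_0$ is maximal when $S=I$. By Proposition 1(c), the global maximisers are the feasible points of $\mathcal Z(r,\dots,r)$ for every $0<\gamma\le1$.

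Since $m_k\ge d$, every tuple of positive semidefinite matrices of trace $r$ comes from a point of $\mathcal U$. It therefore suffices to find a local maximum among such tuples with $\operatorname{rank}X_1=r-1$. Write $b=b_k$, $h=h_k$ and $\lambda_0=r/(r-1)$.

**Lemma 7.** *Suppose a tuple $X$ is a local maximum when the ranks of certain classes are not allowed to increase. If the quadratic form of $N_k$ is negative definite on $\ker X_k$ for each such class, then $X$ is a local maximum without that restriction.*

*Proof.* Let $X'$ be nearby. For each restricted class, delete all but the largest $\operatorname{rank}X_k$ eigenvalues of $X_k'$, and rescale to trace $r$. Call the resulting tuple $X''$, and let $e_k$ be the deleted trace. Then $\|X_k'-X_k''\|=O(e_k)$, and the range of the deleted part approaches $\ker X_k$. By the mean value theorem,

$$F_\gamma(X')-F_\gamma(X'')\le\tfrac12\sum_ke_k\big(\lambda_{\max}(N_k|_{\ker X_k})+o(1)\big)\le0.$$

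Also $F_\gamma(X'')\le F_\gamma(X)$ by hypothesis. □

*Proof of (a).* Take orthogonal classes of ranks $(r-1,r+1,r,\dots,r)$, each with equal positive eigenvalues. These eigenvalues lie in $[\lambda_1,\lambda_0]$, where $\lambda_1=r/(r+1)\ge2/3$.

For $\gamma\le1$, we have $h'(x)<0$ whenever $x>\nu/\sqrt K$, which includes this interval. By (5), $F_\gamma\le\sum_k\operatorname{tr}\varphi(X_k)$, where $\varphi(0)=0$ and $\varphi'=h/2$. Equality holds at our tuple. Concavity of $\varphi$ near the interval shows that the tuple is a local maximum when no rank may increase.

On $\ker X_k$ we have $N_k\preceq\big(a(\lambda_1)-b(0)-h(\lambda_0)\big)I$. This is negative, because

$$a(\lambda_1)-a(\lambda_0)=\frac{2\lambda_1(1+\nu)}{\nu+\lambda_1}\big(a(1)-a(\lambda_0)\big)<2\big(a(1)-a(\lambda_0)\big)\le b(0)-b(\lambda_0).$$

The last step uses $\psi(\lambda_0)=q\ge2$ from (7). Lemma 7 applies. □

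*Proof of (b).* Take a global maximiser subject to $\operatorname{rank}X_1\le r-1$. This is a block problem in which $V_1$ has $r-1$ columns, so Lemma 4 applies with $\theta=0$. Let $\tau=\lambda_{\min}(S)\le1$. Limits below are as $K\to\infty$.

Let $u$ be a private vector of a class $k$, and let $v$ be a unit eigenvector of $S$ with $s_v<s_u$. Add $\frac12(s_u-s_v)(vv^\top-uu^\top)$ to $X_k$. The expansion term increases by

$$\frac12\log\Big(1+\frac{(s_u-s_v)^2}{4(\nu+s_u)(\nu+s_v)}\Big).$$

The compression cost increases by at most $(\gamma/2K)\log(1+Kr/\nu)=o(1)$. Since $s_u\le r$, optimality implies that

$$s_u-s_v=o(1)\quad\text{whenever this move respects the rank bound.}\tag{15}$$

The matrix $S-X_1$ commutes with $S$ and has an eigenvalue at least $1-1/K$. So some class $k\ge2$ has a nonempty vector with $s_u\ge1-1/K$. Either $s_u=\tau$, or this vector is private and (15) applies with $s_v=\tau$. Hence $\tau\to1$.

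The largest eigenvalue $\lambda'$ of $X_1$ is at least $\lambda_0>1$, so its basis vector is private. If $\operatorname{rank}X_1<r-1$, then (15) would give $\lambda'-\tau=o(1)$. Thus the rank is $r-1$ for large $K$.

The smallest positive eigenvalue of $X_1$ is then at most $\lambda_0$. Its basis vector $v$ is private or shared, so $s_v\le\lambda_0$. Moving energy to $v$ preserves the rank, so (15) gives $\lambda'\to\lambda_0$.

Since $b(\lambda')\to0$, we have $\mu_1\to a(\lambda_0)$. The largest eigenvalue of $N_1$ on $\ker X_1$ is therefore at most

$$a(\tau)-\frac\gamma\nu-\mu_1\ \longrightarrow\ a(1)-a(\lambda_0)-\frac\gamma\nu=\frac{\gamma_\infty-\gamma}{\nu}<0.$$

Lemma 7 completes the proof. □
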